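\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Fisher SAM Revisited: Log-Determinant Regularisation and Generalisation at Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher SAM trains a network against worst-case perturbations in an ellipsoid given by the Fisher information. Its known generalisation bound grows with the number of parameters and shows no advantage over the Euclidean ball of SAM. We prove such an advantage. Because the ellipsoid is held fixed during differentiation, Fisher SAM descends a loss penalised by the log-determinant of the Fisher matrix. This holds to first order for every smooth model, and exactly for two-sided per-example perturbations of the output layer. We study the latter objective for two-layer ReLU networks of arbitrary width, on an arbitrary bounded input distribution. Suppose the $n$ noisy labels come from $k$ neurons with $d$ inputs, $T$ outputs and well-conditioned outgoing weights. Then every local minimum with an idle neuron has test error $\tilde O(k(d+T)/n)$. For global minima no conditioning is needed. With the Euclidean ball, or with weight decay alone, the error can be $\Omega(n^{-2/3})$ for all hyperparameters. For fixed features the algorithm reaches a good point from almost every initialisation, which gives the fast rate for multi-task sparse regression without any restricted eigenvalue condition.
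\end{abstract}

\section{Introduction}\label{sec:intro}

A wide neural network can fit its training labels in many ways, most of which predict poorly. Ideally it would learn as quickly as the smallest network that explains the data, without being told the size of that network. The distribution-free guarantees for norm penalties fall short of this. They are independent of width, but decay as $n^{-1/2}$ in the sample size \citep{bach17a,du21}, whereas a network of the right size achieves $n^{-1}$. Penalising the width restores the fast rate \citep{barron94}, but the guarantee then concerns the global optimum of a combinatorial problem.

Another proposal is to prefer flat minima \citep{hs97,keskar17}. Sharpness-aware minimisation (SAM) does so by taking gradients at an adversarially perturbed parameter \citep{sam}. Its Euclidean neighbourhood depends on the parameterisation, which led \citet{asam} to rescale it and \citet{fsam} to replace it by the Fisher ellipsoid. The resulting Fisher SAM performs well in their experiments. Their generalisation bound, however, has the same complexity term as that of SAM, and is vacuous once there are more parameters than examples. It leaves open whether the Fisher geometry learns anything faster than the Euclidean one.

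In this paper we show that it does. The effect comes from a step usually regarded as a computational shortcut: the dependence of the perturbation on the parameters is ignored. This turns the sharpness penalty into a log-determinant. Under that penalty a new neuron is charged only for the part of its activation that the existing neurons do not already explain. We show that this rule excludes statistically bad local minima, however strongly the neurons are correlated.

The paper makes four contributions.
\begin{enumerate}
\itemsep0em
\item We identify the objective that Fisher SAM descends (Theorem~\ref{thm:potential}). The identity is exact for a two-sided, per-example, output-layer form of the method, which is the form studied in the remaining results.
\item We prove a width-independent bound of order $1/n$ at every local minimum with an idle neuron, provided the teacher's outgoing weights are well conditioned, and at every global minimum for any teacher (Theorem~\ref{thm:main}). The inputs need only be bounded, and the teacher's neurons need not be separated.
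\item We prove that the same algorithm with the Euclidean ball can be polynomially worse, however it is tuned (Theorem~\ref{thm:lower}).
\item For fixed features we prove convergence from random initialisation to a point with the fast rate, for every bounded design matrix (Corollary~\ref{cor:sparse}).
\end{enumerate}

\section{Background}\label{sec:background}

Let $l$ be a loss with gradient $g$ at $\theta$, and let $M\succ0$. Over the ellipsoid $\epsilon^\top M^{-1}\epsilon\le\gamma^2$, the linearised loss is maximised by
\begin{equation}\label{eq:probe}
\epsilon^*=\gamma\,\frac{Mg}{\sqrt{g^\top Mg}} .
\end{equation}
Sharpness-aware methods descend along $\nabla l(\theta+\epsilon^*)$, treating $\epsilon^*$ as a constant. SAM takes $M=I$. Fisher SAM takes the inverse of a damped Fisher matrix, which \citet{fsam} implement as $M=\mathrm{Diag}(1/(1+\eta g_j^2))$ with $g$ a minibatch gradient. They bound the test loss, averaged over Fisher-aligned Gaussian perturbations, by the worst-case training loss plus a term of order $\sqrt{\dim(\theta)/n}$. Computing separate perturbations for parts of a batch, known as $m$-sharpness, is among the questions they leave open.

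\textbf{Networks.} We consider two-layer networks with $T$ outputs,
\[
f_\theta(x)=\sum_{j=1}^m\phi_{w_j}(x)\,v_j,\qquad \theta=(W,V),
\]
where $w_j\in\mathcal U\subseteq\R^d$ and $v_j\in\R^T$ are the rows of $W$ and $V$. Two families are treated together, each with a complexity $p$ per neuron.
\begin{itemize}
\itemsep0em
\item \emph{ReLU.} Here $\phi_u(x)=(u^\top x)_+$, $\mathcal U=\R^d$ and $\|x\|_2\le1$. The width $m$ is arbitrary and $p=d\log(2n)$. A constant input coordinate supplies biases.
\item \emph{Fixed features.} Here $\phi_u(x)=u^\top x$, $\mathcal U$ consists of the multiples of coordinate vectors, and $\|x\|_\infty\le1$. We take $m=d$, restrict $w_j$ to multiples of $e_j$, and set $p=\log(2dn)$.
\end{itemize}
In both cases $|\phi_u(x)|\le\|u\|$ and $\phi_{cu}=c\phi_u$ for $c\ge0$. Neuron $j$ is \emph{idle} if $w_j=0$ and $v_j=0$.

Given data $(x_i,y_i)_{i\le n}$, let $l_i(\theta)=\|y_i-f_\theta(x_i)\|^2$. We also write $\phi_u$ for the vector $(\phi_u(x_i))_i\in\R^n$. The activation matrix $H\in\R^{n\times m}$ has columns $\phi_{w_j}$ and rows $h_i^\top$. The labels form $Y\in\R^{n\times T}$ and the residual is $R=Y-HV$. Under a unit-variance Gaussian likelihood, the Fisher information of each column of $V$ is $F=H^\top H$. Matrix norms and inner products are Frobenius unless marked otherwise, and $C$ denotes absolute constants.

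\section{Our Results: What Fisher SAM Minimises and Why It Generalises}\label{sec:main}

We analyse Algorithm~\ref{alg:fsam}, which applies (\ref{eq:probe}) to the output layer, separately for each example. One number $\lambda>0$ serves as both damping and weight decay. With $M=(F+\lambda I)^{-1}$ the perturbation is
\begin{equation}\label{eq:epsi}
\epsilon_i=-\gamma\,\frac{Mh_i\hat r_i^\top}{\sqrt{h_i^\top Mh_i}},
\end{equation}
where $\hat r_i$ is the unit vector along $y_i-f_\theta(x_i)$. If this residual vanishes, any unit vector may be used. If $h_i=0$ we set $\epsilon_i=0$. Averaging over $\pm\epsilon_i$ removes the slope of the loss and retains its curvature.

\begin{algorithm}[t]
\caption{Two-sided per-example Fisher SAM on the output layer.}\label{alg:fsam}
\begin{algorithmic}
\STATE {\bfseries Input:} data, radius $\gamma$, damping and weight decay $\lambda$, step size $\alpha$.
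\FOR{$t=1,2,\dots$}
\STATE 1) Form $M=(H^\top H+\lambda I)^{-1}$ and the perturbations (\ref{eq:epsi}).
\STATE 2) Set $U=\frac12\sum_i\big[\nabla l_i(W,V+\epsilon_i)+\nabla l_i(W,V-\epsilon_i)\big]+2\lambda\theta$.
\STATE 3) Replace $\theta$ by $\theta-\alpha U$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{The objective.} The perturbations raise the summed loss by $\gamma^2D$, where
\[
D=\tr F(F+\lambda I)^{-1}
\]
is the effective number of neurons. The algorithm, however, descends a different function:
\begin{equation}\label{eq:J}
J(\theta)=\|Y-HV\|^2+\lambda\|\theta\|^2+\gamma^2\log\det(I+F/\lambda).
\end{equation}

\begin{theorem}[Implicit objective of Fisher SAM]\label{thm:potential}
(a) Wherever $H$ is differentiable in $W$, the direction $U$ in Algorithm~\ref{alg:fsam} equals $\nabla J(\theta)$, for every $\gamma$. The same holds in expectation if the columns of $\epsilon_i$ are instead drawn from $\mathcal N(0,\gamma^2M/T)$. With $M=I$, the direction is the gradient of
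\[
J_{SAM}(\theta)=\|Y-HV\|^2+\lambda\|\theta\|^2+\gamma^2\tr F .
\]
(b) For an arbitrary model, let $l_b$ be finitely many $C^3$ losses with gradients $g_b$. Let $\hat F$ be the block-diagonal part of $\sum_bg_bg_b^\top$ for a fixed partition of the parameters. Then, as $\rho\to0$,
\[
\sum_b\nabla l_b\big(\theta+\rho(\hat F+\lambda I)^{-1}g_b\big)
=\nabla\Big[\sum_bl_b+\frac\rho2\log\det(I+\hat F/\lambda)\Big]+O(\rho^2).
\]
\end{theorem}

\begin{proof}
(a) For fixed $\epsilon$, the average of $l_i(W,V\pm\epsilon)$ is $l_i(\theta)+\|\epsilon^\top h_i\|^2$. The derivative of the second term in $h_i$ is $2\epsilon\epsilon^\top h_i$. This equals $2\gamma^2Mh_i$ for (\ref{eq:epsi}), and has that mean in the Gaussian case. The derivatives of $\log\det(I+F/\lambda)$ and $\tr F$ in $h_i$ are $2(F+\lambda I)^{-1}h_i$ and $2h_i$. The chain rule gives the claim.

(b) Put $M=(\hat F+\lambda I)^{-1}$. Since $M$ is block diagonal, the differential of the log-determinant is $\tr(M\,\mathrm d\hat F)=2\sum_bg_b^\top M\,\nabla^2l_b\,\mathrm d\theta$. Compare this with the Taylor expansion of the left side.
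\end{proof}

With one minibatch loss, blocks of size one and $\lambda=1/\eta$, part (b) describes the implementation of \citet{fsam}. The normalisation in (\ref{eq:probe}) only sets the scalar $\rho$ at each step.

\textbf{Stable points.} The log-determinant is concave in $F$, so the usual convexity argument for wide networks does not apply to $J$. We work instead with three necessary conditions for a minimum. Let
\[
P=H(F+\lambda I)^{-1}H^\top,\qquad\text{so that}\quad I-P=\lambda(\lambda I+HH^\top)^{-1},\quad \tr P=D .
\]

\begin{definition}\label{def:stable}
A parameter $\theta$ is \emph{stable} if
\begin{align}
&V=(F+\lambda I)^{-1}H^\top Y, \tag{S1}\\
&\gamma^2D+\lambda\|W\|^2\le4\lambda\|V\|^2+\gamma^2, \tag{S2}\\
&\|R^\top\phi_u\|^2\le4\big(\gamma^2\phi_u^\top(I-P)\phi_u+\lambda^2\|u\|^2\big)\quad\text{for all }u\in\mathcal U. \tag{S3}
\end{align}
\end{definition}

These say that the output layer is optimal, that shrinking the hidden layer gains little, and that adding a neuron gains little. The next result is proved in Appendix~\ref{app:stable}.

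\begin{proposition}\label{prop:stable}
Let $\gamma,\lambda>0$.
\begin{enumerate}
\itemsep0em
\item[(i)] In a ReLU network, every local minimum of $J$ with an idle neuron is stable.
\item[(ii)] In a ReLU network with $m\ge n^2+2$, every minimiser of $J$ over a connected component of a sublevel set is stable.
\item[(iii)] For fixed features, fix a bounded set of initialisations and a sufficiently small step size. From almost every point of that set, Algorithm~\ref{alg:fsam} converges to a stable point.
\item[(iv)] From $W=0$, a stable point is reached by at most $2\|Y\|^2/\gamma^2$ moves. Each move rescales $W$ or strengthens one neuron violating (S3), and then refits $V$. In the ReLU case the width is assumed to be at least this number.
\end{enumerate}
\end{proposition}

\textbf{Generalisation.} Let the $x_i$ be i.i.d.\ and $y_i=f^\circ(x_i)+\xi_i$, where $f^\circ$ is arbitrary and the $\xi_i\sim\mathcal N(0,\sigma^2I_T)$ are independent of each other and of the inputs. We compare $f_\theta$ with any \emph{teacher} $f^*=\sum_{j=1}^k\phi_{u_j}a_j$, where $k\ge1$ and all $u_j,a_j$ are nonzero. For fixed features the $u_j$ use distinct coordinates. Define
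\[
B=\sum_j\|u_j\|\|a_j\|,\qquad
\zeta=\sum_i\|f^\circ(x_i)-f^*(x_i)\|^2,\qquad
\frac1\kappa=\lambda_{\min}\bigg(\Big[\frac{a_j^\top a_{j'}}{\|a_j\|\|a_{j'}\|}\Big]_{j,j'}\bigg).
\]
Thus $B$ is the path norm and $\zeta$ the approximation error. The number $\kappa\in[1,\infty]$ depends only on the angles between outgoing weights. It equals one when they are orthogonal, and can be finite only if $T\ge k$.

\begin{theorem}[Generalisation bound at stable points and global minima]\label{thm:main}
There are absolute constants $C_0,C$ with the following property. Let $\delta\in(0,1)$ and $\Lambda=p+\log(1/\delta)$. With probability at least $1-\delta$, the statement below holds simultaneously for all widths, all teachers, all $\lambda>0$ and all $\gamma>0$ with $\gamma^2\ge C_0\sigma^2(T+\Lambda)$. Suppose that either
\begin{enumerate}
\itemsep0em
\item[(a)] $\theta$ is stable, and $\bar\kappa=\min\{\kappa,\ 1+B\sqrt n/(k\gamma)\}$; or
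\item[(b)] $m\ge k$, $\theta$ is a global minimiser of $J$, and $\bar\kappa=\log(e+nB/(k\lambda))$.
\end{enumerate}
Then, with $\Omega=\bar\kappa k\gamma^2+\lambda B+\zeta$,
\begin{align}
\sum_{i=1}^n\|f_\theta(x_i)-f^*(x_i)\|^2+\gamma^2D+\lambda\|\theta\|^2&\le C\,\Omega, \label{eq:in}\\
\E_x\|f_\theta(x)-f^*(x)\|^2&\le\frac{C\,\Omega}{n}\Big(1+\frac{\Lambda\Omega^2}{\lambda^2\gamma^2}\Big). \label{eq:out}
\end{align}
Inequality (\ref{eq:in}) also holds for deterministic inputs.
\end{theorem}

\begin{remark}
Take $f^\circ=f^*$, $\sigma>0$, $\gamma^2=C_0\sigma^2(T+\Lambda)$ and $\lambda=\kappa k\gamma^2/B$. Every stable point then has $D\le C\kappa k$ and
\begin{equation}\label{eq:rate}
\E_x\|f_\theta-f^*\|^2\le C\kappa k\,\frac{\sigma^2(T+\Lambda)+B^2\Lambda}{n}.
\end{equation}
In contrast to the bound of \citet{fsam}, this involves the size of the teacher only, has order $1/n$, and concerns the unperturbed network. It needs no lower bound on the Fisher eigenvalues. A small training loss and a small effective dimension are conclusions here, and are not assumed.
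\end{remark}

Appendix~\ref{app:main} contains the complete proof. Its main steps are as follows.

\begin{proof}[Proof (sketch)]
The matrix $P$ is an average of orthogonal projections onto the spans of random subsets of the neurons, of mean size $D$. The network therefore fits no more noise than a network of width $D$. Let $Y^*$ hold the teacher's outputs, and let $Q=\langle Y^*,(I-P)Y^*\rangle$ measure the signal that the hidden layer misses. Condition (S2) bounds $\gamma^2D$ in terms of $Q$. Testing (S3) on the teacher's neurons bounds $Q$, up to noise and weight decay, by $2\gamma\sum_j\|a_j\|\,\|(I-P)^{1/2}\phi_{u_j}\|$. The missed parts of different teacher neurons cannot cancel, because they point in different output directions. The last sum is thus at most $2\gamma\sqrt{\kappa kQ}$, and $Q\lesssim\kappa k\gamma^2$. Two sparsification steps transfer the bound to new inputs.
\end{proof}

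\subsection{Illustration: Fisher SAM versus SAM}\label{sec:toy}

Consider first orthogonal fixed features, and put $z_j=\|Y^\top\phi_{e_j}\|/\|\phi_{e_j}\|$. Minimising $J_{SAM}$ multiplies the $j$-th least-squares coefficient by $(1-c_j/z_j)_+$ for a threshold $c_j$. As $\lambda\to0$, minimising $J$ multiplies it by $(1-\gamma^2/z_j^2)_+$. Both rules discard weak features, but SAM also shrinks every strong feature by a fixed amount. With correlated neurons this shrinkage changes the rate.

\begin{theorem}[Lower bound for the Euclidean ball]\label{thm:lower}
There is an absolute constant $c>0$ such that, for each large $n$, there are an input distribution in dimension $d=O(\log n)$ and a ReLU teacher $f^\circ=f^*$ with $k=T=2$, $B\le6$ and $\kappa=O(1)$ having the following property. For $\sigma=1$, with probability tending to one, every local minimum of $J_{SAM}$ with an idle neuron satisfies
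\[
\E_x\|f_\theta-f^*\|^2\ge c\,n^{-2/3},
\]
simultaneously for all widths, all $\lambda>0$ and all $\gamma\ge0$.
\end{theorem}

On the same problem, (\ref{eq:rate}) with $\delta=1/n$ gives $O(\log^2n/n)$ at every such local minimum of $J$. The case $\gamma=0$ is weight decay alone. In the construction (Appendix~\ref{app:lower}), a weak penalty fits noise on a set of isolated inputs, and a strong penalty erases a kink of the teacher.

\section{Related Work}\label{sec:related}

Per-example SAM is known to reduce the trace of the Hessian near a manifold of minimisers \citep{wen23a}, and to favour sparse solutions in diagonal networks \citep{af22}. Minimisers of that trace generalise in low-rank recovery \citep{ding24} and for certain multi-index models \citep{vardhan26}, but need not do so for general two-layer networks \citep{wen23b}. \citet{bal26} observes that, when the Fisher matrix equals the Hessian, the first-order loss increase under Fisher ascent depends only on the loss. Theorem~\ref{thm:potential} concerns the update direction instead, with the Fisher matrix built from the terms being perturbed.

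Log-volume penalties are classical \citep{mackay92,hs97}, and the link between Fisher-aligned Gaussian weight noise and variational inference is known \citep{khan18}. After $V$ is eliminated, $J$ is the objective of sparse Bayesian learning \citep{tipping01,wr07} plus weight decay on $W$. The closest result we know is due to \citet{wr07}, who exclude spurious stable fixed points for a finite dictionary, noiseless labels and exactly orthogonal outgoing weights. Theorem~\ref{thm:main} allows noise, misspecification, non-orthogonal weights and learned neurons, and it bounds the test error. The update used in Proposition~\ref{prop:stable}(iv) follows \citet{tf03}.

Idle neurons certify global optimality for convex penalties \citep{hv17}, and the rescaling argument in Proposition~\ref{prop:stable}(ii) is of the type used there. \citet{pp22} study local minima of shallow networks under concave neuron-wise penalties. Our condition on $\kappa$ is a scale-free version of task diversity. \citet{du21} use task diversity to obtain fast rates at global optima of known representation dimension, while their rate for norm-regularised wide ReLU networks is $n^{-1/2}$. Other bounds take an effective dimension of the trained network as an input \citep{suzuki20,lixu26}, whereas we prove that it is small.

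For sparse regression, fast rates for the group Lasso \citep{lounici11} and for stationary points of nonconvex penalties \citep{lw15} assume restricted eigenvalues or restricted strong convexity. Without such conditions, coordinate-separable penalties can have slow local minima in the single-output problem \citep{zwj17}. Our lower bound borrows the idea of opposing bias to noise on a nearly degenerate design. The projection identity in our proof is from the literature on determinantal sampling \citep{dkm20}. The sparsification step combines \citet{cnw16} with the ridge argument of \citet{bach17b}.

\section{Applications}\label{sec:apps}

In this section $f^\circ=f^*$, $\sigma>0$ and $\gamma^2=C_0\sigma^2(T+\Lambda)$.

\subsection{Wide ReLU Networks}

For bounded $\sigma$, $B$ and $\kappa$, the rate (\ref{eq:rate}) is $\tilde O(k(d+T)/n)$, the teacher's parameter count divided by $n$. By Proposition~\ref{prop:stable}(ii), it holds at the bottom of every valley of a sufficiently wide network. Theorem~\ref{thm:main}(b) gives the same rate, up to logarithms, at global minima for every teacher, including those with a single output.

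\subsection{Multi-Task Sparse Regression}

\begin{corollary}\label{cor:sparse}
Let $X\in[-1,1]^{n\times d}$ be any matrix. Let $Y$ be $XA$ plus independent $\mathcal N(0,\sigma^2)$ entries, where $A$ has $k$ nonzero rows $a_j$, and let $0<\lambda\le\gamma^2/\sum_j\|a_j\|$. With probability at least $1-\delta$, Algorithm~\ref{alg:fsam}, run as in Proposition~\ref{prop:stable}(iii), converges from almost every initialisation to a coefficient matrix $\hat A=W^\top V$ with
\[
\frac1n\|X(\hat A-A)\|^2\le C\kappa\sigma^2\,\frac{k\,(T+\log(2dn/\delta))}{n}.
\]
\end{corollary}

\begin{proof}
The limit is stable. Apply (\ref{eq:in}) with $\Omega\le2\kappa k\gamma^2$.
\end{proof}

For bounded $\kappa$, and up to the argument of the logarithm, this is the minimax rate for row-sparse regression on well-conditioned designs \citep{lounici11}. Here the columns of $X$ may be arbitrarily correlated.

\subsection{Hyperparameter Sensitivity}

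The radius does not depend on the teacher, and a larger radius increases the bound (\ref{eq:in}) at most in proportion to $\gamma^2$. The in-sample rate holds for all small $\lambda$. For the test error, the untuned choice $\lambda=\gamma^2$ still gives the bound $C(\kappa k+B)\big(\gamma^2+(\kappa k+B)^2\Lambda\big)/n$.

\subsection{Computational Cost}

Beyond backpropagation, a step of Algorithm~\ref{alg:fsam} needs $HM$, which costs $O(nm^2+m^3)$. For fixed features, (S3) consists of $d$ explicit inequalities. Proposition~\ref{prop:stable}(iv) therefore attains the rate of Corollary~\ref{cor:sparse} with a number of arithmetic operations polynomial in $n$, $d$, $T$ and $\|Y\|^2/\gamma^2$.

\section{Conclusion}\label{sec:conclusion}

Freezing the Fisher ellipsoid during differentiation produces a log-determinant penalty. In wide two-layer networks this penalty gives the rate of a network of the correct size at all stable points, under a condition on the teacher's outgoing weights alone, and the Euclidean ball provably does not. Our statistical results cover the squared loss and two-sided perturbations of the output layer with its full Fisher block. They do not cover the one-sided diagonal implementation of \citet{fsam}, for which we have only the first-order identity. We have also not proved that gradient descent reaches a stable point in the ReLU case. These questions, and the extension to deep networks, remain open.

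\appendix

\section{Theorem~\ref{thm:main} and Proof}\label{app:main}

The proof uses four lemmas. The first is known \citep{dkm20}, and we include its short proof.

\begin{lemma}\label{lem:dpp}
Draw $S\subseteq\{1,\dots,m\}$ with probability proportional to $\det(H_S^\top H_S/\lambda)$, where the empty determinant is one. Let $\Pi_S$ be the orthogonal projection onto the span of the columns $H_S$. Then $\E\,\Pi_S=P$ and $\E|S|=D$.
\end{lemma}

\begin{proof}
Rescale so that $\lambda=1$. Every matrix $A$ satisfies $\sum_S\det(A_S^\top A_S)=\det(I+AA^\top)$. Apply this to $[H,y]$ and to $H$, and subtract. By the Schur complement formula and the matrix determinant lemma,
\[
\sum_S\det(H_S^\top H_S)\;y^\top(I-\Pi_S)y=\det(I+HH^\top)\;y^\top(I+HH^\top)^{-1}y .
\]
This holds for every $y$, so $\E(I-\Pi_S)=I-P$. Sets of positive probability have independent columns, so $\E|S|=\E\tr\Pi_S=D$.
\end{proof}

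\begin{lemma}\label{lem:noise}
Fix the inputs, and let $\xi\in\R^{n\times T}$ be the noise matrix. With probability at least $1-\delta/2$, every orthogonal projection $\Pi$ onto a span of $s$ vectors $\phi_u$, for any $s$, satisfies $\|\Pi\xi\|^2\le C_1\sigma^2(T+\Lambda)s$. Here $C_1$ is absolute.
\end{lemma}

\begin{proof}
We may assume that the vectors are independent and $1\le s\le n$. We first find $e^{Csp}$ projections of rank $s$ such that every $\Pi$ is within $1/n$ of one of them in operator norm. For fixed features there are at most $d^s$ projections in all.

For ReLU neurons there are at most $(n+1)^{sd}$ choices of the $s$ activation patterns, by Sauer's lemma. Given the patterns, $\Phi=[\phi_{u_1},\dots,\phi_{u_s}]$ is linear in the $sd$ weights. Hence $\Pi_{ab}=q_{ab}/q$, where $q=\det(\Phi^\top\Phi)>0$ and $q_{ab}$ are polynomials of degree at most $2s$. Warren's bound, in the form given by \citet{gj95}, says that $N\ge r$ polynomials of degree at most $\ell$ in $r$ variables take at most $(8e\ell N/r)^r$ sign vectors in $\{-,0,+\}^N$. Apply it to the at most $3n^4$ polynomials $q_{ab}-(t/n^2)q$ with integer $|t|\le n^2$, repeating some if there are fewer than $sd$. This gives at most $(48en^5)^{sd}$ classes. Two projections in one class differ by at most $n^{-2}$ in each entry, and so by at most $1/n$ in operator norm. Keep one projection from each class.

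A $\chi^2_r$ variable exceeds $2r+3x$ with probability at most $e^{-x}$ \citep{lm00}. Take a union bound over the kept projections $\Pi_0$, allowing total failure probability $\delta2^{-s-2}$ for each $s$. This gives $\|\Pi_0\xi\|^2\le C\sigma^2(T+\Lambda)s$ for all of them. Also $\|\xi\|^2/n\le C\sigma^2(T+\Lambda)$ with probability at least $1-\delta/4$. Finally, $\|\Pi\xi\|^2=\langle\xi,\Pi\xi\rangle\le\|\Pi_0\xi\|^2+\|\xi\|^2/n$.
\end{proof}

For a scalar function $g$, write $\|g\|_n^2=\sum_ig(x_i)^2$ and $\|g\|_+^2=\|g\|_n^2+n\,\E_xg(x)^2$.

\begin{lemma}\label{lem:uc}
With probability at least $1-\delta/2$, for all $s\ge1$ and $\beta\ge0$, every $g=\sum_{j\le s}c_j\phi_{u_j}$ with path norm $\sum_j|c_j|\|u_j\|\le\beta$ satisfies $\|g\|_+^2\le C(\|g\|_n^2+\beta^2s\Lambda)$.
\end{lemma}

\begin{proof}
By homogeneity take $\beta=1$, $\|u_j\|=1$ and $\|c\|_1\le1$, so that $|g|\le1$. Discretising $c$ and the $u_j$ gives a $1/n$-net of this class in the supremum norm, of size $e^{Csp}$. For a fixed member $g$, convexity gives $\E e^{-g^2}\le\exp(-(1-e^{-1})\E g^2)$. Markov's inequality then gives $(1-e^{-1})n\E g^2\le\|g\|_n^2+x$ with probability at least $1-e^{-x}$. Take a union bound with total failure probability $\delta2^{-s-1}$ for each $s$. Passing to the nearest member of the net changes each of $n\E g^2$ and $\|g\|_n^2$ by at most $2$.
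\end{proof}

The last lemma uses the following theorem of \citet{cnw16}. If finitely many vectors $z_j$ satisfy $\|\sum_jz_jz_j^\top\|_{op}\le1$ and $\sum_j\|z_j\|^2\le r$, where $r\ge1$, then there are weights $q_j\ge0$, at most $Cr$ of them nonzero, with $\|\sum_j(q_j-1)z_jz_j^\top\|_{op}\le1/4$.

\begin{lemma}\label{lem:sparse}
Let $\psi_1,\dots,\psi_m$ be vectors in a Hilbert space, with Gram matrix $G$. Let $\mu>0$ and $b\in[0,\infty)^m$. Put $D_\mu=\tr G(G+\mu I)^{-1}$ and $\pi(v)=v^\top G(G+\mu I)^{-1}v\le\|v\|^2$. There is a set $S$ of size at most $C(D_\mu+1)$ such that, for every $v\in\R^m$, some $v'$ supported on $S$ satisfies
\[
\Big\|\sum_j(v_j-v_j')\psi_j\Big\|^2\le2\mu\,\pi(v),\qquad \sum_j|v_j'|\,b_j\le2\|b\|\sqrt{\pi(v)} .
\]
\end{lemma}

\begin{proof}
Work in the span of the $\psi_j$, and put $K=\sum_j\psi_j\psi_j^\top$. Apply the quoted theorem with $r=D_\mu+1$ to
\[
z_j=2^{-1/2}\big((K+\mu I)^{-1/2}\psi_j,\ b_j/\|b\|\big),
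\]
omitting the last coordinate if $b=0$. Let $S$ be the support of the weights and $K'=\sum_jq_j\psi_j\psi_j^\top$. The two diagonal blocks give $K'+\mu I\succeq\frac12(K+\mu I)$ and $\sum_jq_jb_j^2\le2\|b\|^2$. For $y=\sum_jv_j\psi_j$,
\[
\min_c\Big\{\Big\|y-\sum_jc_j\sqrt{q_j}\,\psi_j\Big\|^2+\mu\|c\|^2\Big\}
=\mu\,y^\top(K'+\mu I)^{-1}y\le2\mu\,y^\top(K+\mu I)^{-1}y=2\mu\,\pi(v).
\]
Set $v_j'=c_j\sqrt{q_j}$ for the minimiser $c$. The first claim is immediate. The second follows from Cauchy--Schwarz and $\|c\|^2\le2\pi(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $C_0=200C_1$ and work on the events of Lemmas~\ref{lem:noise} and~\ref{lem:uc}. The rest of the argument is deterministic, and Steps 1--3 use only the first event.

\textbf{Step 1: the noise.} Write $Y=Y^*+\Xi$, where $Y^*=\sum_j\phi_{u_j}a_j^\top$. For every projection onto a span of $s$ neurons,
\begin{equation}\label{eq:noise}
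\|\Pi\Xi\|^2\le2\|\Pi\xi\|^2+2\zeta\le\gamma^2s/100+2\zeta .
\end{equation}
Define
\[
Q=\langle Y^*,(I-P)Y^*\rangle,\qquad Z=\gamma^2(D+k)/100+2\zeta .
\]
Since $\bar\kappa\ge1$, we have $k\gamma^2\le\Omega$ and $Z\le\gamma^2D/100+2\Omega$.

Draw $S$ as in Lemma~\ref{lem:dpp}. Then $\langle\Xi,P\Xi\rangle=\E\|\Pi_S\Xi\|^2\le Z$. The columns of $(I-\Pi_S)Y^*$ lie in the span of $H_S$ and the $k$ teacher neurons. Applying (\ref{eq:noise}) to that span, and then Cauchy--Schwarz, gives
\begin{equation}\label{eq:cross}
|\langle Y^*,(I-P)\Xi\rangle|
\le\E\Big[\|(I-\Pi_S)Y^*\|\sqrt{\gamma^2(|S|+k)/100+2\zeta}\Big]
\le\sqrt{QZ}\le Q/4+Z .
\end{equation}
Condition (S1) holds in both cases of the theorem. It gives $HV=PY$, $R=(I-P)Y$ and $\lambda\|V\|^2=\langle Y,P(I-P)Y\rangle$. As $0\preceq P\preceq I$,
\begin{equation}\label{eq:V}
\lambda\|V\|^2\le2Q+2Z,\qquad \|HV-Y^*\|^2=\|P\Xi-(I-P)Y^*\|^2\le2Q+2Z .
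\end{equation}
To prove (\ref{eq:in}) it therefore suffices to show that $Q+\gamma^2D+\lambda\|W\|^2\le C\Omega$.

\textbf{Step 2: stable points.} Let $\Gamma_{jj'}=\phi_{u_j}^\top(I-P)\phi_{u_{j'}}$, so that $\Gamma\succeq0$. By the definition of $\kappa$, the Gram matrix of the $a_j$ dominates $\kappa^{-1}\mathrm{Diag}(\|a_j\|^2)$. Hence
\[
Q=\sum_{j,j'}\Gamma_{jj'}\,a_j^\top a_{j'}\ge\kappa^{-1}\sum_j\|a_j\|^2\Gamma_{jj}.
\]
For finite $\kappa$ this gives $\sum_j\|a_j\|\sqrt{\Gamma_{jj}}\le\sqrt{\kappa kQ}$. The same sum is always at most $B\sqrt n$, since $\Gamma_{jj}\le n\|u_j\|^2$. Whichever term attains the minimum defining $\bar\kappa$, it follows that
\[
2\gamma\sum_j\|a_j\|\sqrt{\Gamma_{jj}}\le Q/4+4\bar\kappa k\gamma^2 .
\]
Now use (\ref{eq:cross}), and apply (S3) to each $u_j$:
\[
\frac{3Q}4-Z\le\langle Y^*,R\rangle=\sum_ja_j^\top R^\top\phi_{u_j}
\le2\sum_j\|a_j\|\big(\gamma\sqrt{\Gamma_{jj}}+\lambda\|u_j\|\big)\le\frac Q4+4\Omega .
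\]
Thus $Q\le2Z+8\Omega$. By (S2) and (\ref{eq:V}),
\[
\gamma^2D+\lambda\|W\|^2\le8Q+8Z+\gamma^2\le24Z+65\Omega\le0.24\,\gamma^2D+113\,\Omega .
\]
So $\gamma^2D+\lambda\|W\|^2\le C\Omega$. The same bound follows for $Z$, and then for $Q$.

\textbf{Step 3: global minima.} By (S1), $\|Y-HV\|^2+\lambda\|V\|^2=\langle Y,(I-P)Y\rangle$. Also $\log\det(I+F/\lambda)\ge D$. Expanding $Y=Y^*+\Xi$ and using Step 1,
\[
J(\theta)\ge\|\Xi\|^2+Q/2-3Z+\lambda\|W\|^2+\gamma^2D .
\]
Embed the teacher in the network with $\|u_j\|=\|a_j\|$ and all other neurons idle. Its squared norm is $2B$, and its Fisher matrix has rank at most $k$ and trace at most $nB$. By concavity of the logarithm, its objective value is at most
\[
\|\Xi\|^2+2\lambda B+\gamma^2k\log\big(1+nB/(k\lambda)\big)\le\|\Xi\|^2+2\Omega .
\]
Hence $Q/2+0.97\gamma^2D+\lambda\|W\|^2\le8\Omega$. This completes the proof of (\ref{eq:in}).

\textbf{Step 4: the effective dimension on new inputs.} Apply Lemma~\ref{lem:sparse} to the functions $\psi_j=\phi_{w_j}$ under $\|\cdot\|_n$, at level $\lambda$, with $b_j=\|w_j\|$. Let $\pi_j=\pi(e_j)$, so that $\sum_j\pi_j=D$. We obtain $s_1\le C(D+1)$ neurons, and functions $\psi_j'$ in their span, such that $\psi_j-\psi_j'$ has at most $s_1+1$ neurons, has path norm at most $\|w_j\|+2\|W\|\sqrt{\pi_j}$, and satisfies $\|\psi_j-\psi_j'\|_n^2\le2\lambda\pi_j$. Put
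\[
\mu=\lambda+\|W\|^2(D+1)\Lambda .
\]
Summing Lemma~\ref{lem:uc} over $j$ gives
\[
\sum_j\|\psi_j-\psi_j'\|_+^2\le C\big(\lambda D+\|W\|^2(D+1)^2\Lambda\big)\le C(D+1)\mu .
\]
Let $G_+$ be the Gram matrix of the $\psi_j$ under $\|\cdot\|_+$. By the Eckart--Young theorem, its eigenvalues after the largest $s_1$ sum to at most the left side. Therefore $\tr G_+(G_++\mu I)^{-1}\le C(D+1)$.

\textbf{Step 5: the test error.} Apply Lemma~\ref{lem:sparse} again, now under $\|\cdot\|_+$ and at level $\mu$. Let $f_t$ be output $t$ of $f_\theta$, and let $V_t$ be column $t$ of $V$. There is a network $f_t'$ with at most $C(D+1)$ neurons, path norm at most $2\|W\|\|V_t\|$, and $\|f_t-f_t'\|_+^2\le2\mu\|V_t\|^2$. Output $t$ of the teacher has path norm $B_t=\sum_j\|u_j\||a_{jt}|$, and $\sum_tB_t^2\le B^2$ by Minkowski's inequality. Lemma~\ref{lem:uc} applied to $f_t'-f_t^*$, together with the triangle inequality, gives
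\[
\|f_t-f_t^*\|_+^2\le C\Big(\|f_t-f_t^*\|_n^2+\mu\|V_t\|^2+\big(\|W\|^2\|V_t\|^2+B_t^2\big)(D+k)\Lambda\Big).
\]
Summing over $t$,
\[
n\,\E_x\|f_\theta-f^*\|^2\le C\Big(\|HV-Y^*\|^2+\lambda\|V\|^2+\big(\|W\|^2\|V\|^2+B^2\big)(D+k)\Lambda\Big).
\]
By (\ref{eq:in}), the first two terms are at most $C\Omega$. Moreover $\|W\|\|V\|+B\le C\Omega/\lambda$ and $D+k\le C\Omega/\gamma^2$. This proves (\ref{eq:out}).
\end{proof}

\section{Proposition~\ref{prop:stable} and Proof}\label{app:stable}

For given $W$, the unique minimiser $V(W)$ of $J$ is given by (S1), and it is continuous in $W$. With $K=HH^\top$, the minimum value is
\[
\bar J(W)=\lambda\tr Y^\top(\lambda I+K)^{-1}Y+\gamma^2\log\det(I+K/\lambda)+\lambda\|W\|^2 .
\]
We use two moves. The first replaces $W$ by $\sqrt s\,W$. At $s=1$ the derivative of $\bar J$ is
\begin{equation}\label{eq:scale}
\gamma^2D+\lambda\|W\|^2-\lambda\|V\|^2 .
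\end{equation}
The second adds $s\phi_u\phi_u^\top$ to $K$ and $s\|u\|^2$ to $\|W\|^2$. It is realised by giving an idle ReLU neuron the weight $\sqrt s\,u$, or by changing the magnitude of the relevant $w_j$ for fixed features. By the Sherman--Morrison formula it changes $\bar J$ by
\[
\Delta_u(s)=-\frac{s\,a}{1+s\,b}+\gamma^2\log(1+s\,b)+s\lambda\|u\|^2,
\qquad a=\frac{\|R^\top\phi_u\|^2}{\lambda},\quad b=\frac{\phi_u^\top(I-P)\phi_u}{\lambda}.
\]
If (\ref{eq:scale}) vanishes, then (S2) holds. If $\Delta_u'(0)=-a+\gamma^2b+\lambda\|u\|^2\ge0$, then (S3) holds at $u$.

\begin{proof}[Proof of (i)]
At a local minimum $V=V(W)$, and $W$ is a local minimum of $\bar J$. So (\ref{eq:scale}) vanishes, and the idle neuron gives $\Delta_u'(0)\ge0$ for every $u$.
\end{proof}

\begin{proof}[Proof of (ii)]
A path from $\theta$ along which $J\le J(\theta)$ stays in the component, so $J$ is constant on it. This gives (S1) and the vanishing of (\ref{eq:scale}). It also gives (S3) if some neuron is idle. Otherwise, since $m>n^2+1$, there is a nontrivial relation $\sum_jc_j(\phi_{w_j}\phi_{w_j}^\top,\|w_j\|^2)=0$, and we may assume that some $c_j<0$. Multiply each $w_j$ by $\sqrt{1+tc_j}$, keep $V=V(W)$, and increase $t$ from zero until a neuron becomes idle. Along this path $K$, $P$, $R$ and $\bar J$ are constant. Thus (S3) holds at its end, and hence at $\theta$.
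\end{proof}

\begin{proof}[Proof of (iii)]
Here $J$ is analytic and coercive, and Algorithm~\ref{alg:fsam} is gradient descent on $J$. For a small enough step size, all trajectories from the bounded set remain in one compact sublevel set, and each step decreases $J$ by at least $\alpha\|\nabla J\|^2/2$. Bounded sequences with this descent property converge to a critical point of an analytic function \citep{absil05}.

For a $C^2$ function with Hessian norm at most $L$ and step size $\alpha<1/L$, the initialisations converging to a point with a negative Hessian eigenvalue form a null set \citep{pp17}. We may apply this after cutting $J$ off smoothly outside a large ball, which does not change the trajectories. So for almost every initialisation the limit has $\nabla J=0$ and $\nabla^2J\succeq0$.

Criticality gives (S1) and the vanishing of (\ref{eq:scale}). If $w_j\ne0$, the second move with $u=e_j$ is a smooth curve for $s$ near zero, so $\Delta_{e_j}'(0)=0$. If $w_j=0$, follow the smooth curve $w_j=te_j$, $V=V(W)$. It changes $J$ by $\Delta_{e_j}(t^2)$, so $\nabla^2J\succeq0$ gives $\Delta_{e_j}'(0)\ge0$.
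\end{proof}

\begin{proof}[Proof of (iv)]
Keep $V=V(W)$ throughout. If (S3) fails at $u$, then $a>4(\gamma^2b+\lambda\|u\|^2)$. In particular $\phi_u\ne0$, so $b>0$, and $\Delta_u(1/b)<-2\gamma^2+\gamma^2\log2<-\gamma^2$.

If (S2) fails, replace $W$ by $W/\sqrt2$. For each eigenvalue $x\ge0$ of $K/\lambda$,
\[
\frac1{1+x/2}-\frac1{1+x}\le\frac x{(1+x)^2},\qquad \log\frac{1+x}{1+x/2}\ge\frac{x}{2(1+x)} .
\]
Hence $\bar J$ falls by at least $(\gamma^2D+\lambda\|W\|^2)/2-\lambda\|V\|^2>\gamma^2/2$. Since $\bar J(0)=\|Y\|^2$ and $\bar J\ge0$, the bound on the number of moves follows.
\end{proof}

\section{Theorem~\ref{thm:lower} and Proof}\label{app:lower}

\begin{proof}
\textbf{Construction.} Let $\tau=n^{-1/3}$ and $N=\lfloor10^{-8}n^{1/3}\rfloor$. Choose unit vectors $z_1,\dots,z_N$ in dimension $O(\log n)$ with pairwise inner products at most $1/2$. Normalised random sign vectors have this property with positive probability, by Hoeffding's inequality. Inputs have the form $x=(1,s,z)/\sqrt3$. Five \emph{line points}, with $z=0$ and $s\in\{-1,-\tau,0,\tau,1\}$, have mass $1/10$ each. The $N$ \emph{isolated points}, with $s=0$ and $z=z_b$, have mass $1/(2N)$ each. The teacher is
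\[
f^*(x)=s_+\,a_1-(2s-1)_+\,a_2,
\]
where $a_1,a_2\in\R^2$ are unit vectors with $\|a_1-a_2\|=1/72$. Then $B=\sqrt3(1+\sqrt5)\le6$ and $\kappa=2\cdot72^2$.

Let $n_x$ be the number of samples at the point $x$, and let $\bar\xi_x$ be the sum of their noise vectors divided by $\sqrt{n_x}$. Given positive counts, the $\bar\xi_x$ are independent $\mathcal N(0,I_2)$. With probability tending to one, three things hold:
\begin{itemize}
\itemsep0em
\item every $n_x$ is within a factor two of its mean;
\item $\sum_x\|\bar\xi_x\|^2\le4N$;
\item at least $N/2$ isolated points have $\|\bar\xi_x\|\ge1$, since each does with probability $e^{-1/2}>1/2$.
\end{itemize}
We work on this event. Put $\mathcal E=\|HV-Y^*\|^2$. Then $\mathcal E\le2n\,\E_x\|f_\theta-f^*\|^2$, so it suffices to prove $\mathcal E\ge\min\{N/8,\ n^{1/3}/2000\}$.

\textbf{Optimality conditions.} Define
\[
\omega(u)=\sqrt{\lambda^2\|u\|^2+\lambda\gamma^2\|\phi_u\|^2},\qquad \omega_*=\sqrt{\lambda^2+\lambda\gamma^2n}.
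\]
Give the idle neuron the weights $(tu,\ tR^\top\phi_u/\lambda)$ with $t>0$. This changes $J_{SAM}$ by $t^2(\omega(u)^2-\|R^\top\phi_u\|^2)/\lambda+O(t^4)$. Next, stationarity under separate rescalings of $v_j$ and $w_j$ gives $v_j^\top R^\top\phi_{w_j}=\lambda\|v_j\|^2=\omega(w_j)^2/\lambda$. Therefore
\begin{equation}\label{eq:kkt}
\|R^\top\phi_u\|\le\omega(u)\ \text{ for all }u,\qquad \langle R,HV\rangle=\sum_j\|v_j\|\,\omega(w_j).
\end{equation}

\textbf{Weak penalty.} Suppose $\omega_*\le\sqrt{n/N}/16$. On the support, the neuron $(2z^\top z_b-1)_+$ is the indicator of the $b$-th isolated point $x$, and it has $\omega\le4\omega_*$. The teacher vanishes at $x$, and $n_x\ge n/(4N)$. So (\ref{eq:kkt}) gives
\[
\|\bar\xi_x-\sqrt{n_x}\,f_\theta(x)\|\le4\omega_*/\sqrt{n_x}\le1/2 .
\]
At least $N/2$ points thus have $n_x\|f_\theta(x)\|^2\ge1/4$, and $\mathcal E\ge N/8$.

\textbf{Strong penalty.} Otherwise $\omega_*>\sqrt{n/N}/16\ge625\,n^{1/3}$. Suppose for contradiction that $\mathcal E<n^{1/3}/2000$. Each line point has $n_x\ge n/20$, so $\|f_\theta-f^*\|\le\tau/10$ there. The second difference of $f^*$ at $s=-\tau,0,\tau$ is $\tau a_1$. The second difference of $f_\theta$ therefore has norm at least $\tau/2$.

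On the line, neuron $j$ has the form $(\alpha_js+\beta_j)_+$, and its second difference is $(|\alpha_j|\tau-|\beta_j|)_+$. If this is nonzero, the neuron's value at $s=\mathrm{sign}(\alpha_j)$ is at least $|\alpha_j|/2$. Then $\|\phi_{w_j}\|^2\ge n\alpha_j^2/80$. Since also $\|w_j\|\ge|\alpha_j|$, we get $\omega(w_j)\ge|\alpha_j|\omega_*/9$. Summing over neurons and using (\ref{eq:kkt}),
\[
\frac\tau2\le\frac{9\tau}{\omega_*}\sum_j\|v_j\|\,\omega(w_j),\qquad\text{so}\qquad\langle R,HV\rangle\ge\frac{\omega_*}{18}.
\]
Let $Y'$ hold the sample values of $s_+(a_1-a_2)$. The neuron $s_+$ has $\omega\le2\omega_*$, so $\langle R,Y'\rangle\le\omega_*/36$. Consequently
\begin{equation}\label{eq:contra}
\langle R,HV-Y'\rangle\ge\omega_*/36 .
\end{equation}
On the other hand, $Y'$ and $Y^*$ differ only at $s=\tau$, and there by $\tau a_2$. Hence $\|HV-Y'\|\le\sqrt{\mathcal E}+\tau\sqrt n\le2n^{1/6}$. The rows of $HV-Y'$ agree on repeated inputs, and $R=\xi+(Y^*-HV)$. By Cauchy--Schwarz,
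\[
\langle R,HV-Y'\rangle\le\big(2\sqrt N+\sqrt{\mathcal E}\big)\,2n^{1/6}\le6\,n^{1/3}.
\]
With (\ref{eq:contra}) this gives $\omega_*\le216\,n^{1/3}$, a contradiction.
\end{proof}

\end{document}
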